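# COUNTING WHAT IS LOST: A SHORT PROOF OF POLICY CERTIFICATES UNDER HISTORY REPRESENTATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Robust offline reinforcement learning can certify a policy even when its input is a non-Markov summary of the history. The main theorem of *Choosing What to Remember* places the learned policy's worst-case return and the full-history optimum in a computed interval, and bounds the length of that interval. We give a simpler proof by expressing the upper endpoint through lost reward. Both endpoints then follow from the same telescoping sum. Since reward and lost reward add to one, a single inequality bounds the length. The resulting bound implies the original one and is the best possible in terms of the diameters of the uncertainty sets. We also reprove the accompanying calibration theorem with the same radii, replacing a random centering distribution and a maximal inequality by a fixed threshold and a binomial moment bound. The proofs are self-contained and need no additional assumptions.

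## 1 INTRODUCTION

A controller with limited memory treats different histories as one state. These histories can have different outcome distributions, so a model fitted to the compressed data may misjudge a new policy. Anonymous (2027), hereafter CWR, addresses this with Conditional Operator Robust Fitted Q-Iteration (COR-FQI). Its main result, Theorem 5, turns calibrated uncertainty sets into a policy certificate, an upper bound on the optimum, and a bound on their difference. Its Theorem 3 obtains such sets from data, and its Theorem 6 deduces a guarantee for representation selection.

Pessimistic and optimistic values of aggregated models go back at least to Dean et al. (1997), and the backup is that of robust dynamic programming (Iyengar, 2005). Ortner et al. (2014) widen confidence sets to allow for inexact history representations. Lobel & Parr (2024) obtain a sharp simulation lemma from the overlap of two distributions, an idea we also use. The only proof we know of the full certificate theorem is that of CWR. It bounds the range of the computed values, compares them inductively with true values on histories, and controls their difference by another induction using a span inequality. Appendix C compares the arguments and credits the ingredients of ours.

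**Our approach.** We call $1-R$ the *loss* of a step with reward $R$. An optimistic estimate of reward is a pessimistic estimate of loss, so the interval is short when two nonnegative pessimistic values have a large sum. We bound this sum from below by keeping only the probability mass that their two distributions share. On that mass the reward cancels.

### 1.1 Statement of Contributions

1. We prove the certificate theorem by a telescoping sum and one overlap inequality (Theorem 3). The proof needs no value functions on histories, upper bounds on value ranges, or span inequality.
2. We prove calibration from dependent data at random visit counts using Markov's inequality (Theorem 2). The proof needs no average of visited conditional distributions and no maximal inequality.
3. The shorter argument improves the width and selection bounds (Theorems 3 and 4), and the improved bounds are attained (Proposition 5).

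## 2 PRELIMINARIES

We work in the setting of CWR. Write $\nu[g]=\int g\,d\nu$ and $\mathrm{TV}(\nu,\nu')=\sup_F\{\nu(F)-\nu'(F)\}$. Measurability and sampling conventions are in Appendix A.1.

### 2.1 Histories, environments, and returns

There are $T$ stages and a finite nonempty action set $\mathcal A$. At stage $t$, a policy sees the history $H_t=(O_1,A_1,R_1,\dots,O_t)$ and draws an action $A_t$. An environment $M$ then draws a reward $R_t\in[0,1]$ and an observation $O_{t+1}$ from a kernel depending on $(H_t,A_t)$. Data come from a nominal environment $M_0$. Policies are evaluated on an arbitrary nonempty family $\mathfrak M$ with a common, known initial law $\mu$:

$$J_M(\pi)=\mathbb E_{M,\pi}\sum_{t=1}^T R_t,\qquad J(\pi)=\inf_{M\in\mathfrak M}J_M(\pi).$$

Let $\tau_t=T-t+1$ count the remaining stages.

### 2.2 History representations and policy classes

A *representation* $e$ maps each admissible history to a state $Z_t=e_t(H_t)$ in a finite set $\mathcal Z_t^e$, for $t\le T+1$. The law of $Z_1$ is $\lambda(e)$. A finite nonempty family $\mathcal E$ of representations is chosen before the data are seen. Let $J^\star$ be the supremum of $J$ over all history-dependent policies, and $J^\star(e)$ its supremum over policies that use only $(t,Z_t)$.

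## 3 PROBLEM DESCRIPTION

### 3.1 Conditional variation

Let $\nu_t^{e,M}(\cdot\mid h,a)$ be the law of the *outcome* $(R_t,Z_{t+1})$ given $H_t=h$ and $A_t=a$ in $M$. This law may differ between histories with the same state. For each *tuple* $(e,t,z,a)$, the learner therefore builds a nonempty set $\widehat{\mathcal U}_t^e(z,a)$ of distributions on a finite support $\mathcal Y_t^e(z,a)\subseteq[0,1]\times\mathcal Z_{t+1}^e$.

**Definition 1 (Calibration).** The sets are *calibrated* on a dataset event $\mathcal C$ if, on that event,

$$\nu_t^{e,M}(\cdot\mid h,a)\in\widehat{\mathcal U}_t^e(e_t(h),a)$$

for all $e\in\mathcal E$, $t\le T$, admissible $h$, $a\in\mathcal A$, and $M\in\mathfrak M$.

### 3.2 Certified selection

Fix $e$ and write $(R,Z')$ for the outcome coordinates. From $v_{T+1}=v_{T+1}^+=0$, COR-FQI computes

$$v_t(z)=\max_a\inf_{\nu\in\widehat{\mathcal U}_t^e(z,a)}\nu[R+v_{t+1}(Z')],\tag{1}$$

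$$v_t^+(z)=\max_a\sup_{\nu\in\widehat{\mathcal U}_t^e(z,a)}\nu[R+v_{t+1}^+(Z')].\tag{2}$$

Its policy $\widehat\pi^e$ takes a maximizing action in (1). It reports $L(e)=\lambda(e)[v_1]$ and $U(e)=\lambda(e)[v_1^+]$, and selects a representation $\widehat e$ maximizing $L$. Fixed orders resolve ties.

**The problem.** Show that the sets built from data are calibrated with probability at least $1-\delta$. On that event, show that $[L(e),U(e)]$ contains both $J(\widehat\pi^e)$ and $J^\star$, and bound its length.

## 4 APPROACH: LOST REWARD AND FIXED THRESHOLDS

### 4.1 The robust backup for loss

Define the *loss value* $w_t=\tau_t-v_t^+$. Subtracting (2) from $\tau_t=1+\tau_{t+1}$ gives

$$w_t(z)=\min_a\inf_{\nu\in\widehat{\mathcal U}_t^e(z,a)}\nu[1-R+w_{t+1}(Z')],\qquad w_{T+1}=0,\tag{3}$$

and $\lambda(e)[w_1]=T-U(e)$. Recursions (1) and (3) start at zero and preserve nonnegativity, so $v_t,w_t\ge0$.

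### 4.2 Calibration from recorded outcomes

**Assumption 1 (Supports and variation bounds; as in CWR).** The finite supports $\mathcal Y_t^e(z,a)$ are specified in advance and carry every corresponding nominal and deployment law. There are known $b_t^e(z,a),\rho_t^e(z,a)\in[0,1]$ such that, whenever $e_t(h)=e_t(h')=z$ and $M\in\mathfrak M$,

$$\mathrm{TV}\big(\nu_t^{e,M_0}(\cdot\mid h',a),\nu_t^{e,M_0}(\cdot\mid h,a)\big)\le b_t^e(z,a),$$

$$\mathrm{TV}\big(\nu_t^{e,M_0}(\cdot\mid h,a),\nu_t^{e,M}(\cdot\mid h,a)\big)\le\rho_t^e(z,a).$$

Tuples at different stages with a common outcome support may be merged in advance. In that case the first bound must hold with $h'$ taken from any merged stage.

Let $G$ be at least the number of distinct tuples, and fix $\delta\in(0,1)$. Consider a tuple with $n$ visits, support size $k$, and empirical outcome law $\widehat\nu$. For $n\ge1$ and $k\ge2$, put

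$$u(n,k)=\min\left\{1,\sqrt{\frac{\log\big((2^k-2)Gn(n+1)/\delta\big)}{2n}}\right\}.\tag{4}$$

Put $u(n,1)=0$, and $u(0,k)=1$ for $k\ge2$. When $n=0$, let $\widehat\nu$ be any law on the support. With tuple indices suppressed, the sets of CWR are

$$\widehat{\mathcal U}=\big\{\nu\text{ on }\mathcal Y:\ \mathrm{TV}(\widehat\nu,\nu)\le\min\{1,u(n,k)+b+\rho\}\big\}.\tag{5}$$

**Theorem 2 (Simultaneous calibration; CWR Theorem 3).** *Under Assumption 1, the sets (5) are calibrated on an event of probability at least $1-\delta$. The same event covers all visit counts, including those determined by a stopping rule.*

The proof (Appendices A.2–A.3) compares the frequency of each set of outcomes with the largest probability that any history in the tuple gives it. This threshold does not depend on the data, and only upward deviations from it matter.

## 5 THEORETICAL GUARANTEES

### 5.1 Policy certificates

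Let $d_t^e$ be the largest TV diameter of the sets $\widehat{\mathcal U}_t^e(z,a)$ over $(z,a)$. Define

$$B(e)=\min\Big\{T,\sum_{t=1}^T\tau_td_t^e\Big\},\qquad B^\circ(e)=\sum_{t=1}^T\Big(1-\prod_{s=1}^t(1-d_s^e)\Big).$$

The first quantity is the width bound in CWR.

**Theorem 3 (Certificate and full-history comparison; CWR Theorem 5, sharpened).** *If the sets are calibrated on $\mathcal C$, then on $\mathcal C$, for all $e\in\mathcal E$,*

$$0\le L(e)\le J(\widehat\pi^e)\le J^\star(e)\le J^\star\le U(e),\tag{6}$$

$$U(e)-L(e)\le B^\circ(e)\le B(e).\tag{7}$$

*In particular, these bounds hold jointly with probability at least $1-\delta$ whenever $\mathbb P(\mathcal C)\ge1-\delta$.*

The proof (Appendix A.4) sums (1) and (3) along a trajectory to obtain (6), and adds them to each other to obtain (7). The sets need not be balls, convex, or compact. The represented process need not be Markov, and $\mathfrak M$ need not be rectangular.

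### 5.2 Representation selection

**Theorem 4 (Selection; CWR Theorem 6, sharpened).** *On the same event, $L(\widehat e)\le J(\widehat\pi^{\widehat e})$ and*

$$J^\star-J(\widehat\pi^{\widehat e})\le\min_eU(e)-\max_eL(e)\le\min_e\{U(e)-L(e)\}\le\min_eB^\circ(e)\le\min_eB(e).$$

This follows because Theorem 3 holds for all candidates at once (Appendix A.5). No smaller function of the diameters can replace $B^\circ$ in either theorem.

**Proposition 5 (Sharpness).** *For any $d_1,\dots,d_T\in[0,1]$, there is an instance with one representation and compact calibrated sets for which $d_t^e=d_t$ and*

$$J^\star-J(\widehat\pi^e)=U(e)-L(e)=B^\circ(e).$$

The construction is in Appendix B. For $T=10$ and $d_t=.2$, the bound $B(e)=10$ is vacuous, whereas $B^\circ(e)\approx6.43$. The interval computed by the algorithm is unchanged. Only the bound on its length improves.

## 6 CONCLUSION

Expressing optimism about reward as pessimism about loss reduces the certificate theorem to a telescoping sum and an overlap inequality, and gives its sharp width bound. A fixed-threshold argument supplies calibration with the original radii. We do not revisit the finer-log calibration or function-approximation results of CWR.

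## AI USE STATEMENT

The arguments and text were produced by an AI system. The proofs have not been checked in a proof assistant.

## REFERENCES

Anonymous. Choosing what to remember: Robust offline reinforcement learning with history representations. Under review at ICLR, 2027.

Gert de Cooman, Filip Hermans, and Erik Quaeghebeur. Imprecise Markov chains and their limit behaviour. arXiv:0801.0980, 2008.

Thomas Dean, Robert Givan, and Sonia Leach. Model reduction techniques for computing approximately optimal solutions for Markov decision processes. In *Uncertainty in Artificial Intelligence*, 1997. arXiv:1302.1533.

Serge Haddad and Benjamin Monmege. Interval iteration algorithm for MDPs and IMDPs. *Theoretical Computer Science*, 735:111–131, 2018.

Wassily Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58(301):13–30, 1963.

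Garud N. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 30(2):257–280, 2005.

Sham Kakade and John Langford. Approximately optimal approximate reinforcement learning. In *International Conference on Machine Learning*, 2002.

Sam Lobel and Ronald Parr. An optimal tightness bound for the simulation lemma. arXiv:2406.16249, 2024.

Ronald Ortner, Odalric-Ambrym Maillard, and Daniil Ryabko. Selecting near-optimal approximate state representations in reinforcement learning. arXiv:1405.2652, 2014.

Alessandro Panconesi and Aravind Srinivasan. Randomized distributed edge coloring via an extension of the Chernoff–Hoeffding bounds. *SIAM Journal on Computing*, 26(2):350–368, 1997.

Tsachy Weissman, Erik Ordentlich, Gadiel Seroussi, Sergio Verdú, and Marcelo J. Weinberger. Inequalities for the $L_1$ deviation of the empirical distribution. Technical report, Hewlett-Packard Laboratories, 2003.

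## A APPENDIX

This appendix contains the proofs of the three theorems. The sharpness example follows in Appendix B and the comparison with earlier work in Appendix C.

### A.1 Conventions used in the proofs

These conventions match those of CWR. Spaces are standard Borel, and maps and kernels are measurable. Kernels are specified at every admissible history. Under any policy, nominal and deployment trajectories almost surely remain admissible.

Number the logged transitions chronologically across episodes. The increasing $\sigma$-fields $\mathscr F_j^-$ record everything known just before the outcome of transition $j$. This includes all earlier transitions and the current stage, history, and action, so it determines which tuples transition $j$ visits. Given $\mathscr F_j^-$, the outcome follows the nominal kernel. Actions, resets, and the decision to stop logging may all be adaptive.

### A.2 A binomial bound for trajectory outcomes

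Fix a tuple and a subset $F$ of its support. Let $p(F)$ be the supremum of the nominal probability of $F$ over all histories belonging to the tuple, including those at merged stages. This number is deterministic. Let $\xi_i$ indicate that an $i$th visit occurs and has its outcome in $F$, and put $S_n=\xi_1+\dots+\xi_n$, with $S_0=0$.

**Lemma A.1.** *For $n\ge1$ and $s>0$, $\ \mathbb P\big(S_n>n(p(F)+s)\big)\le e^{-2ns^2}$.*

*Proof.* Write $p=p(F)$ and let $\zeta>0$. The event that transition $j$ is the $n$th visit belongs to $\mathscr F_j^-$. On this event, $S_{n-1}$ is already determined and $\xi_n=1$ has conditional probability at most $p$. Summing over these disjoint events, outside which $\xi_n=0$, gives

$$\mathbb E[e^{\zeta S_{n-1}}\xi_n]\le p\,\mathbb E[e^{\zeta S_{n-1}}].$$

Since $e^{\zeta\xi_n}=1+(e^\zeta-1)\xi_n$, iteration yields

$$\mathbb E[e^{\zeta S_n}]\le(1-p+pe^\zeta)^n\le e^{n(p\zeta+\zeta^2/8)}.$$

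The last step holds because $\phi(\zeta)=\log(1-p+pe^\zeta)$ satisfies $\phi(0)=0$, $\phi'(0)=p$, and $\phi''=\phi'(1-\phi')\le1/4$. Apply Markov's inequality with $\zeta=4s$. □

### A.3 Proof of Theorem 2

*Proof.* Let $\mathcal C$ be the event that $S_n/n\le p(F)+u(n,k)$ for every tuple, every $n\ge1$, and each of the $2^k-2$ nonempty proper subsets $F$ of its support. Such an inequality is automatic if $u(n,k)=1$. Otherwise, by Lemma A.1, it fails with probability at most $\delta/[(2^k-2)Gn(n+1)]$. Since $\sum_{n\ge1}1/(n(n+1))=1$, we have $\mathbb P(\mathcal C)\ge1-\delta$.

On $\mathcal C$, take a tuple with $n\ge1$ visits and any deployment law $\nu$ belonging to it. Assumption 1 gives $p(F)\le\nu(F)+b+\rho$, so

$$\widehat\nu(F)=S_n/n\le\nu(F)+b+\rho+u(n,k).$$

This also holds when $F$ is empty or the whole support. Maximizing $\widehat\nu(F)-\nu(F)$ over $F$ and using $\mathrm{TV}\le1$ places $\nu$ in (5). For an unvisited tuple, (5) contains every law on the support. □

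### A.4 Proof of Theorem 3

*Proof.* Fix a dataset in $\mathcal C$ and a representation $e$, which we suppress.

**Telescoping.** Run any policy $\pi$ in any $M\in\mathfrak M$. Given $(H_t,A_t)$, the law of $(R_t,Z_{t+1})$ lies in $\widehat{\mathcal U}_t(Z_t,A_t)$. Hence (3) and (1) give

$$\begin{aligned}
\mathbb E\,w_t(Z_t)&\le\mathbb E[1-R_t+w_{t+1}(Z_{t+1})]&&\text{for every }\pi,\\
\mathbb E\,v_t(Z_t)&\le\mathbb E[R_t+v_{t+1}(Z_{t+1})]&&\text{for }\pi=\widehat\pi.
\end{aligned}$$

Summing over $t$ yields $T-U\le T-J_M(\pi)$ and $L\le J_M(\widehat\pi)$. As $M$ and $\pi$ are arbitrary, $J^\star\le U$ and $L\le J(\widehat\pi)$. The rest of (6) follows from $v_1\ge0$ and the inclusion of the policy classes.

**Overlap.** Let $m_t=\min_z\{v_t(z)+w_t(z)\}$. Fix $z$ and an action $a$ attaining the minimum in (3). For $\nu,\nu'\in\widehat{\mathcal U}_t(z,a)$, the pointwise minimum $\nu\wedge\nu'$ has mass $1-\mathrm{TV}(\nu,\nu')\ge1-d_t$. Both integrands on the left below are nonnegative, so

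$$\nu[R+v_{t+1}]+\nu'[1-R+w_{t+1}]\ \ge\ (\nu\wedge\nu')[1+v_{t+1}+w_{t+1}]\ \ge\ (1-d_t)(1+m_{t+1}).\tag{A.1}$$

The infimum of the left side over $\nu,\nu'$ is at most $v_t(z)+w_t(z)$. Thus $m_t\ge(1-d_t)(1+m_{t+1})$. Unrolling from $m_{T+1}=0$ gives

$$L+T-U=\lambda[v_1+w_1]\ge m_1\ge\sum_{t=1}^T\prod_{s=1}^t(1-d_s)=T-B^\circ.$$

Finally, the $t$th summand of $B^\circ$ is at most $\min\{1,d_1+\dots+d_t\}$, so $B^\circ\le B$. □

### A.5 Proof of Theorem 4

*Proof.* By (6), $J^\star\le\min_eU(e)$ and $J(\widehat\pi^{\widehat e})\ge L(\widehat e)=\max_eL(e)$. The difference of these two bounds is at most $U(e)-L(e)$ for each $e$. Now apply (7). □

## B SUPPORTING RESULT: SHARPNESS

We adapt the absorbing-state example of Lobel & Parr (2024).

*Proof of Proposition 5.* Take $\mathfrak M=\{M_0\}$, actions $\{0,1\}$, and observations $\{\mathrm{on},\mathrm{off}\}$. The process starts at on, and the representation is the current observation.

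At off, both actions give the outcome $(0,\mathrm{off})$, and their sets contain only this law. At on, action 1 gives $(1,\mathrm{on})$. Action 0 gives $(0,\mathrm{off})$ with probability $d_t$ and $(1,\mathrm{on})$ otherwise. Give both actions at on the set of all laws on these two outcomes that put mass at most $d_t$ on $(0,\mathrm{off})$. The sets are compact and calibrated, and $d_t^e=d_t$.

The actions always tie in (1). Let the fixed order prefer action 0. Then $v_t(\mathrm{off})=0$ and $v_t(\mathrm{on})=(1-d_t)(1+v_{t+1}(\mathrm{on}))$, which is also the recursion for the true return of $\widehat\pi^e$. Hence $L(e)=J(\widehat\pi^e)=T-B^\circ(e)$. Always taking action 1 earns $T$, so $J^\star=U(e)=T$. □

## C RELATION TO EARLIER PROOFS

**The original argument.** Table 1 records what each step replaces. The model, algorithm, confidence radii, and selection deduction are those of CWR.

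Table 1: Ingredients of the two proofs.

| Step | CWR | This paper |
|---|---|---|
| Preliminary bounds | $0\le v_t\le v_t^+\le\tau_t$ | $v_t,w_t\ge0$ |
| Endpoints | True values on histories, their Bellman equation, and two inductive comparisons | One telescoping sum, applied to reward and to loss |
| Width | Span–TV inequality, sup-norm induction, and a separate cap at $T$ | Inequality (A.1), unrolled, which includes the cap and is sharp |
| Concentration | Centered increments, an exponential supermartingale, and Ville's inequality | A binomial moment bound and Markov's inequality |
| Containment | Convexity of TV around a random visit average | The scalar bound $p(F)\le\nu(F)+b+\rho$ |

CWR also uses concentration around the visit average for its finer-log bounds (its Proposition 4). Our Lemma A.1 bypasses that statement and does not reprove it. Theorem 3 still applies to those sets, as it does to any calibrated sets.

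**Value bounds.** Telescoping a Bellman inequality is a standard verification argument, and it also underlies the performance-difference lemma (Kakade & Langford, 2002). Converting upper expectations to lower ones is the usual conjugacy of imprecise probability (de Cooman et al., 2008). Interval iteration for reachability similarly views an upper bound as the complement of a failure probability (Haddad & Monmege, 2018).

The closest precedent for (7) is Lobel & Parr (2024), who apply the classical overlap identity to the state distributions of two Markov models under one policy. For constant diameter $d$, our $B^\circ$ equals their finite-horizon expression with both reward error and TV transition error set to $d$. The use of overlap and the geometric form of the bound are therefore not new here. Our step is to apply overlap directly to the sum of the reward and loss backups. This avoids constructing extremal models, propagating state distributions, and treating reward error separately.

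**Concentration.** The exponential estimate in Lemma A.1 is due to Hoeffding (1963). Bounding dependent indicators by binomial moments is a standard device; see Panconesi & Srinivasan (1997). The union bound over outcome subsets follows Weissman et al. (2003), and extremal probabilities over a block of states appear in Dean et al. (1997). Ortner et al. (2014) and CWR both center their estimates at averages over visited histories. Our proof shows that calibration of the sets (5) does not need this intermediate object.
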